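# Stochastic GMM With Joint Updates: A Short Convergence Proof for Regular Models

Claude

*Autonomous unpublished manuscript*

The stochastic generalized method of moments (GMM) sampler draws the parameter from a pseudo-likelihood whose weight matrix is frozen at the preceding draw. Yin, Ma, Liang, and Yuan (2011) stated that the mean and variance of the draws agree asymptotically with the classical GMM estimator and its variance. We derive this theorem from a single application of Jensen's inequality. The proof allows any initial value and any run length. It assumes a bounded parameter space, the usual conditions for GMM consistency, mild uniform bounds on the weight matrix, and a moment function with a differentiable mean and locally bounded variance at the true value. Under the usual conditions for asymptotic normality, and after one burn-in draw, the agreement also holds on the root-$n$ scale. For componentwise updating, we show that the conclusion can fail, and we prove it for a root-$n$ consistent start and a subexponential run length.

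**Key Words:** Gibbs sampling; Iterative Monte Carlo; Jensen's inequality; Laplace approximation; Moment condition.

## 1. INTRODUCTION

The generalized method of moments (GMM) estimates a parameter by making a quadratic form in the sample moments as small as possible. Its large-sample theory is well established (Hansen 1982; Pakes and Pollard 1989; Newey and McFadden 1994; Hansen, Heaton, and Yaron 1996), but the minimization can be hard to carry out.

Chernozhukov and Hong (2003) and Yin (2009) replaced the minimization by Metropolis sampling from a pseudo-likelihood. Yin et al. (2011) simplified each step by evaluating the weight matrix at the preceding draw. The resulting chain need not have the pseudo-likelihood as its invariant density, so it requires a separate justification, which is their Theorem 1. Tanaka (2020) summarized their argument as matching the weight matrix of the new sampler with that of the Metropolis approach. For data augmentation, Kamatani (2014) studied the same regime, in which the sample size and the run length grow together.

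In this article, we prove the theorem of Yin et al. by examining one transition. Whatever the preceding draw may be, the next draw lies near the true value with high probability, and the theorem follows by averaging. The proof needs no normal approximation, expansion of the weight matrix, invariant distribution, or ergodic theorem. The original proof, the only other one we know of, is in an online supplement that was not available to us. Our claim of simplicity therefore rests on the length and prerequisites of Appendix A.1, and not on a line-by-line comparison.

The tools are classical. Bounding the numerator and denominator of a posterior separately goes back to Schwartz (1965), and Jensen's inequality is used on the denominator by Ghosal, Ghosh, and van der Vaart (2000). Our root-$n$ refinement uses the local expansion of Pakes and Pollard (1989) and the dominated convergence form of Laplace's method, as in Miller (2021). For componentwise updating, we borrow the autoregressive approximation of the Gibbs sampler (Sahu and Roberts 1999; Kamatani 2014) and its description by products of projections (Amit 1991).

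Section 2 sets out the notation and conditions, and Section 3 describes the sampler and states the results. Section 4 gives two counterexamples that mark their limits, and Section 5 concludes. The proofs are in the Appendix.

## 2. FREQUENTIST GMM ESTIMATOR

Let $u_1(\beta),\ldots,u_n(\beta)$ be independent and identically distributed moment functions of $\beta\in\Theta\subset\mathbb R^p$. Write $\mu(\beta)=E\{u_1(\beta)\}$ and $\Omega(\beta)=\operatorname{var}\{u_1(\beta)\}$. The true value $\beta_0$ satisfies $\mu(\beta_0)=0$. Define

$$
U_n(\beta)=\frac1n\sum_{i=1}^n u_i(\beta),\qquad
\Sigma_n(\beta)=\frac1{n^2}\sum_{i=1}^n\{u_i(\beta)-U_n(\beta)\}\{u_i(\beta)-U_n(\beta)\}^T,
$$

and

$$
Q_n(\beta,b)=U_n^T(\beta)\,\Sigma_n^{-1}(b)\,U_n(\beta).
$$

The classical GMM estimator $\beta^*$ minimizes $Q_n(\beta,\beta)$ over $\Theta$. We use the Euclidean and operator norms, and take all quantities to be measurable. Estimators and draws may be defined arbitrarily in $\Theta$ on events whose probability tends to zero.

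Yin et al. (2011, sec. 2) invoke regularity conditions for $\beta^*$ without listing them, referring to Hansen (1982) and Chernozhukov and Hong (2003). We use the following.

**(C1)** The set $\Theta$ is bounded, $\beta_0$ is an interior point, and $\mu$ has a derivative $G$ at $\beta_0$.

**(C2)** $\sup_\Theta|U_n-\mu|=o_p(1)$, and $\inf_{|\beta-\beta_0|\ge\epsilon}|\mu(\beta)|>0$ for every $\epsilon>0$.

**(C3)** $\sup_\Theta\|\Sigma_n^{-1}\|=O_p(n)$ and $\sup_\Theta\|\Sigma_n\|=o_p(1/\log n)$.

Some global conditions are unavoidable, as Section 4.1 shows. A restriction on $\Theta$ is also implicit in the original logistic, Poisson, and Cox simulations. In those models $U_n$ is bounded on a set of infinite volume, so the pseudo-likelihood cannot be normalized on $\mathbb R^p$. Linear regression on all of $\mathbb R^p$ is covered at the end of Appendix A.2.

Condition (C3) is weaker than the assumption of Chernozhukov and Hong that the weight matrix, here $(n\Sigma_n)^{-1}$, converges uniformly on a compact set to a continuous positive definite limit. It even allows an infinite variance away from $\beta_0$. Appendix A.4 gives elementary sufficient conditions for (C2) and (C3).

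For the root-$n$ results only, we add the usual condition for asymptotic normality, in a form that permits non-smooth moments.

**(C4)** The matrix $G$ has full column rank and $\Omega(\beta_0)$ is positive definite. For every $\delta_n\to0$, uniformly over $|\beta-\beta_0|\le\delta_n$,

$$
n\Sigma_n(\beta)=\Omega(\beta_0)+o_p(1),\qquad
U_n(\beta)=U_n(\beta_0)+\mu(\beta)+o_p(n^{-1/2}+|\beta-\beta_0|).
$$

The asymptotic variance of $\beta^*$ is then $V/n$, where $V=\{G^T\Omega^{-1}(\beta_0)G\}^{-1}$.

## 3. STOCHASTIC GMM SAMPLER

The sampler of Yin et al. (2011, sec. 3, steps (1)–(3)) runs as follows.

1. Choose $\beta^{(0)}\in\Theta$, possibly using the data.
2. For $k=1,\ldots,K$, draw $\beta^{(k)}$ from $\pi_n(\cdot\mid\beta^{(k-1)})$, where

$$
\pi_n(F\mid b)=\frac{\int_F\exp\{-Q_n(\beta,b)/2\}\,d\beta}{\int_\Theta\exp\{-Q_n(\beta,b)/2\}\,d\beta}. \tag{3.1}
$$

The output is

$$
\widehat\beta=\frac1K\sum_{k=1}^K\beta^{(k)},\qquad
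\widehat\Gamma=\frac1{K-1}\sum_{k=1}^K(\beta^{(k)}-\widehat\beta)(\beta^{(k)}-\widehat\beta)^T .
$$

The original theorem assumes that $\Omega$ is finite and differentiable at $\beta^*$. Since $\beta^*$ is random and tends to $\beta_0$, we read this as a condition at $\beta_0$. We need only the local boundedness that it implies.

**Theorem 1.** *Suppose that (C1)–(C3) hold and that $\Omega$ is bounded near $\beta_0$. For any initial values and any run lengths $K=K_n\ge2$, as $n\to\infty$,*

$$
\widehat\beta-\beta^*=o_p(1),\qquad \widehat\Gamma-\operatorname{var}(\beta^*)=o_p(1).
$$

This is the conclusion of Yin et al., with no relation imposed between $n$ and $K$. Both variances in it tend to zero, so the use of $\widehat\Gamma$ for standard errors calls for a finer statement.

**Theorem 2.** *Suppose, in addition, that (C4) holds and $K\to\infty$. If one draw is discarded as burn-in, or if $n\Sigma_n(\beta^{(0)})=O_p(1)$, then*

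$$
\sqrt n(\widehat\beta-\beta^*)=o_p(1),\qquad n\widehat\Gamma=V+o_p(1). \tag{3.2}
$$

Yin et al. also illustrate a componentwise implementation. At the current state $b$, the $j$th coordinate is redrawn from the density proportional to $\exp\{-Q_n(\beta,b)/2\}$, with the other coordinates held fixed. The state after $k$ sweeps through $j=1,\ldots,p$ is $\beta^{(k)}$. When $p\ge2$ this is a different chain, and it needs further restrictions.

**Theorem 3.** *Suppose that (C1)–(C4) hold and that $\Omega$ is bounded near $\beta_0$. If $\beta^{(0)}-\beta_0=O_p(n^{-1/2})$, $K\to\infty$, and $\log K=o(n)$, then (3.2) holds for the componentwise sampler. In particular, so does the conclusion of Theorem 1.*

The theorems are proved in Appendices A.1–A.3. The proof of Theorem 1 uses nothing from the later subsections.

## 4. EXAMPLES

Let $X_i$ be uniform on $\{-1,1\}^p$, and take

$$
u_i(\beta)=s(\beta)(\beta-X_i)
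$$

for a positive function $s$. The only zero of $\mu$ is $\beta_0=0$. The factor $s$ cancels from $Q_n(\beta,\beta)$, an invariance noted by Hansen, Heaton, and Yaron (1996). Hence, with probability tending to one, the unique minimizer is the sample mean $\beta^*=\bar X$. The sampler, however, depends on $s$.

### 4.1 A LOCAL CONDITION IS NOT ENOUGH

Take $p=1$, $\Theta=(-1,1)$, and $s(\beta)=1-\beta$. The variance function is finite and smooth, and $\beta^*$ is consistent and asymptotically normal. The density in (3.1) is proportional to

$$
\exp\{-(1-\beta)^2(\beta-\bar X)^2/(2\tau^2)\},\qquad \tau^2=\Sigma_n(b)\le4/n .
$$

The function $(1-\beta)(\beta-\bar X)$ has slopes of equal magnitude at its zeros $\bar X$ and $1$. As $\tau\to0$, the first zero contributes a full normal integral and the second contributes half of one. Uniformly in $b$, the draw therefore has limiting masses $2/3$ at $0$ and $1/3$ at $1$.

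It follows that $E(\widehat\beta-\beta^*)\to1/3$. Since this difference is bounded, it does not tend to zero in probability. Thus the original theorem must be read with global regularity conditions.

### 4.2 COMPONENTWISE UPDATING CAN FAIL

Take $\Theta=[-1,2]^2$ and $B=[1,2]^2$. Let $s=1/10$ on $B$ and $s=1$ elsewhere. Conditions (C1)–(C4) hold, and $\Omega$ is constant near zero. Uniformly in $\beta$ and $b$,

$$
Q_n(\beta,b)=n\{s(\beta)/s(b)\}^2\{|\beta|^2+o_p(1)\}.
$$

Condition on data for which the last factor is at most $9$ on $\Theta$ and at least $0.99$ when $|\beta|\ge1$. This event has probability tending to one.

In every update, $Q_n\le9n$ on the segment where the new coordinate lies in $[1,2]$. A sweep from any state therefore ends in $B$ with probability at least $(e^{-9n/2}/3)^2$. If $b\in B$, then $Q_n\ge99n$ on the rest of the line being sampled, so a sweep leaves $B$ with probability at most $4e^{-45n}$. Consequently, $a_k=P(\beta^{(k)}\notin B)$ satisfies

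$$
a_k\le(1-e^{-9n}/9)a_{k-1}+4e^{-45n},\qquad
\frac1K\sum_{k=1}^Ka_k\le\frac{9a_0e^{9n}}K+36e^{-36n}.
$$

The last bound tends to zero for every run length if the chain starts in $B$. It also tends to zero for every start if $K\ge e^{10n}$. In both cases $\widehat\beta$ approaches the convex set $B$, while $\beta^*\to0$. Theorem 3 therefore needs a restriction on both the initial value and the run length.

## 5. DISCUSSION

Under the conditions of Theorem 1, a poor weight matrix cannot move a joint draw far from the true value. Convergence is thus a property of a single transition, and the dependence between draws plays no role. Under the conditions of Theorem 2, one draw already supplies an asymptotically efficient weight matrix for the next, which explains the correct limiting variance.

A componentwise update sees only one line in the parameter space, and Section 4.2 shows that longer runs need not correct the resulting error. All our results concern exact draws in a fixed dimension. They do not address the further error introduced when an exact draw is replaced by a Metropolis step.

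## APPENDIX: PROOFS

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $k$ and may change between occurrences.

### A.1 PROOF OF THEOREM 1

Fix $\epsilon>0$ and let $F=\{\beta\in\Theta:|\beta-\beta_0|\ge\epsilon\}$. By (C2) and (C3),

$$
m_n:=\inf_{\beta\in F,\ b\in\Theta}Q_n(\beta,b)\ \ge\ \frac{\inf_F|U_n|^2}{\sup_\Theta\|\Sigma_n\|}
$$

satisfies $m_n/\log n\to\infty$ in probability.

Let $B_n$ be the ball of radius $n^{-1/2}$ about $\beta_0$. On this ball, $E\{n|U_n(\beta)|^2\}=\operatorname{tr}\Omega(\beta)+n|\mu(\beta)|^2\le C$, so the average of $n|U_n|^2$ over $B_n$ is $O_p(1)$. By (C3), the average of $Q_n(\cdot,b)$ over $B_n$ is at most some $L_n=O_p(1)$ that does not depend on $b$. Jensen's inequality bounds the denominator of (3.1) below by $\operatorname{vol}(B_n)e^{-L_n/2}$. Hence

$$
\sup_{b\in\Theta}\pi_n(F\mid b)\le Cn^{p/2}e^{(L_n-m_n)/2}=o_p(n^{-2}). \tag{A.1}
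$$

The left side is at most one, so taking expectations gives $\sup_{k\ge1}P(\beta^{(k)}\in F)\to0$. Also $P(\beta^*\in F)\to0$, because $Q_n(\beta^*,\beta^*)\le Q_n(\beta_0,\beta_0)=O_p(1)$ while $m_n\to\infty$ in probability. Since $\epsilon$ is arbitrary and $\Theta$ is bounded, both

$$
D=\frac1K\sum_{k=1}^K|\beta^{(k)}-\beta_0|^2\qquad\text{and}\qquad D^*=|\beta^*-\beta_0|^2
$$

have expectations tending to zero. The theorem follows from

$$
|\widehat\beta-\beta^*|^2\le2D+2D^*,\qquad \|\widehat\Gamma\|\le2D,\qquad \|\operatorname{var}(\beta^*)\|\le E(D^*).\qquad\square
$$

### A.2 PROOF OF THEOREM 2

After a linear change of the moments and an affine change of the parameter, we may assume $\beta_0=0$, $\Omega(0)=I$, and $G^TG=V=I$. Write $\xi_n=\sqrt nU_n(0)=O_p(1)$.

Choose $\delta_n\to0$ so slowly that $\sqrt n\delta_n\to\infty$, that (A.1) holds with $\epsilon=\delta_n$, and that $|\beta^*|+\sup_\Theta|U_n-\mu|=o_p(\delta_n)$. Let $N_n=\{|\beta|<\delta_n\}$. The expansion of $U_n$ in (C4) now holds uniformly on all of $\Theta$, since outside $N_n$ its remainder is at most $2\sup_\Theta|U_n-\mu|=o_p(|\beta|)$.

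Outside events of arbitrarily small limiting probability, these finitely many $o_p$ and $O_p$ statements hold with nonrandom bounds. It therefore suffices to condition on an arbitrary sequence of datasets and initial values along which they hold with $o$ and $O$. From now on, probabilities refer to the sampler.

*The criterion.* Put $h=\sqrt n\beta$. The rank condition, (C1), and (C2) give $|\mu(\beta)|\ge c|\beta|$ on $\Theta$. Thus $|\sqrt nU_n(\beta)|\ge c|h|-C$ on $\Theta$, while $\sqrt nU_n(\beta)=\xi_n+Gh+o(1+|h|)$ on $N_n$. For $b\in N_n$ we have $n\Sigma_n(b)=I+o(1)$. Hence $Q_n(\beta,b)\ge c|h|^2-C$ on $\Theta$, and on $N_n$,

$$
Q_n(\beta,b)=J_n+|h+G^T\xi_n|^2+o(1+|h|^2),\qquad J_n=|\xi_n|^2-|G^T\xi_n|^2=O(1).
$$

Evaluating at $\beta=b=-G^T\xi_n/\sqrt n$ shows that $Q_n(\beta^*,\beta^*)\le J_n+o(1)$. The lower bound makes $\sqrt n\beta^*$ bounded, and the expansion then gives $\sqrt n\beta^*=-G^T\xi_n+o(1)$. In terms of $y=\sqrt n(\beta-\beta^*)$, uniformly over $b\in N_n$,

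$$
Q_n(\beta,b)-J_n\ge c|y|^2-C\qquad(\beta\in\Theta), \tag{A.2}
$$

$$
\big|Q_n(\beta,b)-J_n-|y|^2\big|\le\eta_n(1+|y|^2)\qquad(\beta\in N_n), \tag{A.3}
$$

where $\eta_n\to0$.

*One draw.* Let $Y_k=\sqrt n(\beta^{(k)}-\beta^*)$, and let $E_{k-1}$ denote expectation given the past. For a polynomial $f$ of degree at most four, let $\phi(f)$ be its mean under $N(0,I)$.

Along any sequence $b_n\in N_n$, regard $\exp[-\{Q_n(\beta,b_n)-J_n\}/2]$ as a function of $y$, set to zero when $\beta\notin\Theta$. It tends pointwise to $e^{-|y|^2/2}$ by (A.3), and it is at most $Ce^{-c|y|^2}$ by (A.2). By dominated convergence, $E_{k-1}f(Y_k)\to\phi(f)$ uniformly over $\beta^{(k-1)}\in N_n$.

After one burn-in draw, $\beta^{(0)}$ is itself a draw, so (A.1) gives $P(\beta^{(k-1)}\notin N_n)=o(n^{-2})$ uniformly in $k\ge1$. Since $|f(Y_k)|\le Cn^2$ always,

$$
\sup_{k\ge1}E\big|E_{k-1}f(Y_k)-\phi(f)\big|\to0. \tag{A.4}
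$$

*Averaging.* Let $f$ have degree at most two. The martingale differences $f(Y_k)-E_{k-1}f(Y_k)$ are uncorrelated, and (A.4) applied to $f^2$ bounds their variances. Therefore

$$
E\Big|\frac1K\sum_{k=1}^Kf(Y_k)-\phi(f)\Big|\le\frac C{\sqrt K}+o(1)\to0. \tag{A.5}
$$

The averages of $Y_k$ and $Y_kY_k^T$ thus tend to $0$ and $I$, which gives (3.2).

Finally, suppose that there is no burn-in but $n\Sigma_n(\beta^{(0)})$ is bounded. Then (A.2) holds for $b=\beta^{(0)}$ as well, and (C3) gives $Q_n(\beta,b)\le C$ for $|y|\le1$. Hence $Y_1=O_p(1)$, and including the first draw changes the averages by $O_p(1/K)$. $\square$

**Remark.** Consider linear regression, $u_i(\beta)=Z_i(y_i-Z_i^T\beta)$, on $\Theta=\mathbb R^p$. Assume finite fourth moments, a nonsingular $E(Z_1Z_1^T)$, a fixed initial value, and one burn-in draw. Whenever the sampler is defined, $Y_k$ is conditionally normal with mean zero and variance

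$$
M_n^{-1}\{n\Sigma_n(\beta^{(k-1)})\}M_n^{-1},\qquad M_n=\frac1n\sum_{i=1}^nZ_iZ_i^T .
$$

This is a quadratic polynomial in $\beta^{(k-1)}$ with almost surely convergent coefficients, and its limiting value at $\beta_0$ is $V$. Given the data, $E_{k-1}|Y_k|^4\le C(1+|Y_{k-1}|^4/n^2)$, so $\sup_{k\ge0}E|Y_k|^4\le C$ for large $n$. The conditional variance therefore tends to $V$ in mean, uniformly in $k$. The averaging step again gives (3.2).

### A.3 PROOF OF THEOREM 3

Keep the normalization and conditioning of Appendix A.2, with $Y_0$ bounded and with $\delta_n$ also satisfying $\log K=o(n\delta_n^2)$. The original coordinate directions become linearly independent unit vectors $v_1,\ldots,v_p$. On the $y$ scale, update $j$ sends the state $x$ to

$$
y=A_jx+tv_j,\qquad A_j=I-v_jv_j^T, \tag{A.6}
$$

where $t$ is random and $|y|^2=|A_jx|^2+t^2$.

The product $A=A_p\cdots A_1$ has $\|A\|<1$. Indeed, a vector whose length is preserved by these successive projections is orthogonal to every $v_j$, and so is zero. Summing a geometric series gives

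$$
\max|x|\le|Y_0|+C\max|t|,\qquad \max\|x\|_{L^4}\le|Y_0|+C\max\|t\|_{L^4}, \tag{A.7}
$$

where the maxima range over all states and all $pK$ updates.

*One update.* Let $\rho_n=\kappa\sqrt n\delta_n$ for a small constant $\kappa>0$, and suppose $|x|\le\rho_n$. The density of $t$ is proportional to $e^{-R/2}$, where $R=Q_n-J_n-|A_jx|^2$.

If the new point is in $N_n$, as it is for $|t|\le1$, then (A.3) gives $|R-t^2|\le\eta_n(1+|x|^2+t^2)$. Otherwise $|y|\ge\sqrt n\delta_n/2$, so $|x|\le2\kappa|y|$, and (A.2) gives $R\ge ct^2-C$ when $\kappa$ is small. Bounding the normalizing integral below by its part over $|t|\le1$, we find that the density of $t$ is at most

$$
C\exp\{\eta_n\min(|x|,\rho_n)^2-ct^2\}. \tag{A.8}
$$

*Stability.* Modify the chain by taking $t\sim N(0,1)$ whenever $|x|>\rho_n$, so that (A.8) holds at every state. For each $\gamma>0$,

$$
P(\max|t|>\gamma\rho_n)\le CpK\exp\{(\eta_n-c\gamma^2)\rho_n^2\}\to0 .
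$$

By (A.7), the modification is never used with probability tending to one. We may therefore work with the modified chain.

Splitting the integral of $t^4$ at $ct^2=2\eta_n|x|^2$ and using (A.8) on the outer part gives $E(t^4\mid x)\le C(1+\eta_n^2|x|^4)$. By (A.7), the finite number $M=\max\|x\|_{L^4}$ satisfies $M\le C+o(1)M$. Thus $x$ and $t$ have uniformly bounded fourth moments.

*Averaging.* By (A.3), (A.8), and dominated convergence,

$$
(1+|x|)\,|E(t\mid x)|+|E(t^2\mid x)-1|
$$

tends to zero uniformly on bounded sets. It is also at most $C(1+|x|^2)$, which is bounded in $L^2$. Its expectation therefore tends to zero uniformly over updates.

The variables $t$, $tx$, and $t^2-1$ are bounded in $L^2$. The martingale argument in (A.5) now shows that, for each $j$, their averages over the $K$ sweeps are $o_p(1)$. From (A.6),

$$
yy^T-I=A_j(xx^T-I)A_j+t(A_jxv_j^T+v_jx^TA_j)+(t^2-1)v_jv_j^T .
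$$

Let $\bar Y$ and $H$ be the averages of $Y_k$ and $Y_kY_k^T-I$. Average (A.6) and the last identity over sweeps, and compose them for $j=1,\ldots,p$. Shifting $k$ by one changes an average by $O_p(1/K)$, so

$$
\bar Y=A\bar Y+o_p(1),\qquad H=AHA^T+o_p(1).
$$

Since $\|A\|<1$, both $\bar Y$ and $H$ are $o_p(1)$, which gives (3.2). The last assertion of the theorem follows because $\operatorname{var}(\beta^*)\to0$ by Appendix A.1. $\square$

### A.4 SUFFICIENT CONDITIONS FOR (C2) AND (C3)

Suppose that $\Theta$ is compact, $u_1$ is continuous in $\beta$, and $\beta_0$ is the only zero of $\mu$. Suppose also that $W_i=\sup_\Theta|u_i|$ has a finite $r$th moment for some $r\in(1,2]$, and that no variable $v^Tu_1(\beta)$ with $|v|=1$ is almost surely constant.

We use the uniform law of large numbers (Newey and McFadden 1994, Lemma 2.4). It states that averages of independent and identically distributed continuous functions on a compact set, with an integrable envelope, converge uniformly in probability to their mean, and that this mean is continuous. This gives (C2). Next,

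$$
\sup_\Theta\|\Sigma_n\|\le n^{-2}\sum_iW_i^2\le n^{-2}\Big(\sum_iW_i^r\Big)^{2/r}=O_p(n^{2/r-2})=o_p(1/\log n).
$$

Pairing the observations gives

$$
n\,v^T\Sigma_n(\beta)v\ge\frac1{2n}\sum_{i\le n/2}\min\big[1,\{v^Tu_{2i}(\beta)-v^Tu_{2i-1}(\beta)\}^2\big].
$$

By the same law, the right side converges uniformly in $(\beta,v)$ to a continuous positive function on a compact set. Hence $\sup_\Theta\|\Sigma_n^{-1}\|=O_p(n)$, and (C3) holds. $\square$
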